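\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\etal}{\textit{et al.}}
\newtheorem{assumption}{\it Assumption}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{problem}{\bfseries Problem}
\allowdisplaybreaks

\title{\LARGE \bf A Square-Integral Test for Observer-based Safety of Recoverable Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurate an observer must be for safety under input constraints, when only a nonincreasing bound $M(t)$ on its error is known. The plant is nonlinear and control affine, with $n$ states. We assume that state feedback can restore a barrier margin $r$ at a rate $\eta\ge0$ while keeping an input reserve $r$. Along the resulting trajectories, the linearization must be able to keep every perturbation within a factor $K$ by open-loop control, and the linearization error must be quadratic with coefficient $\kappa$. The test is $M(0)+\int_0^\infty(\kappa M^2-\eta)_+dt\le r$. If it holds after $M$ is multiplied by a factor $O(K^{3/2}n^6)$, a safe controller exists from every initial estimate with margin $r$. If it fails after $M$ is divided by $25$, some planar plant with $K=2$ has no safe controller. The proof rests on a theorem for linear time-varying systems with symmetric convex uncertainty: on every finite horizon, the least worst-case peak attainable by output feedback is within a factor $O(n^4)$ of an open-loop quantity.
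\end{abstract}

\section{Introduction}
A control barrier function (CBF) certifies that state feedback can keep a system in a safe set, and it yields a controller through a quadratic program (QP) \cite{ames}. Real controllers receive only an estimate of the state. Wang and Xu \cite{wangxu} proposed to describe the estimator by a known bound $M(t)$ on its error, and called it an estimation error quantified (EEQ) observer. They rewrite the plant as a model of the estimate driven by a residual. Their controller is safe when the residual has a Fourier expansion with known bounds on its coefficients and remainder. These bounds are assumed in addition to $M(t)$, and the input is unconstrained. This leaves open which functions $M(t)$ suffice by themselves.

Many sufficient conditions are now known. Dean \etal\ \cite{dean} and Agrawal and Panagou \cite{agrawal} tighten the CBF inequality using Lipschitz constants, and Tan \etal\ \cite{tan} impose it on the exact uncertainty set. The resulting constraints may be infeasible. Nanayakkara \etal\ \cite{recursive} obtain feasibility for one unconstrained input under a sign condition on an iterated Lie derivative. Van Wijk \etal\ \cite{vanwijk} obtain it under input bounds, given a backup controller that withstands a disturbance proportional to its own Lipschitz constant. For a differentiable barrier, a strengthened inequality makes the loss of safety quadratic in an input error \cite{kolathaya}, and such strengthening also protects against estimation errors on compact sets \cite{rcbf}. Tube methods \cite{mayne,kohler} use a stabilizing feedback, and their margins depend on its convergence rate.

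This paper gives a test on $M(t)$ that is sufficient, and necessary in the worst case, up to a rescaling of $M$. Let $r$ be the margin available under state feedback, $\eta$ the rate at which it can be restored, and $\kappa$ the coefficient of the quadratic linearization error. The test compares $r$ with
\begin{equation}\label{eq:test}
\I(M)=M(0)+\int_0^\infty\big(\kappa M(t)^2-\eta\big)_+\,dt .
\end{equation}
It applies to nonincreasing $M$ and to plants that are \emph{recoverable}: a known perturbation of the linearization can be kept within a factor $K$, although it need not decay. The rescaling depends only on $K$ and the dimension $n$ (Theorems \ref{thm:safe} and \ref{thm:converse}). No Lipschitz constant of the plant or the feedback, no convergence rate and no derivative of the barrier enters otherwise. Thus a constant error is tolerable up to the order $\min\{r,\sqrt{\eta/\kappa}\}$. When lost margin cannot be regained ($\eta=0$), the dividing line is square integrability of $M$.

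The main difficulty is that the linearization along a safe trajectory varies arbitrarily in time and need not be stabilizable. We show that, for any linear time-varying system with symmetric convex uncertainty, output feedback matches an open-loop benchmark in the peak norm up to a factor $O(n^4)$, whatever the finite horizon (Theorems \ref{thm:comp} and \ref{thm:linear}). For energy norms the corresponding fact is Arveson's distance formula \cite{arveson}; see also competitive control \cite{goel}. For peak norms, set-valued observers give exact conditions whose state is a set \cite{shamma}. We know of no published bound of the present kind for time-varying systems. The results are existence theorems with large constants, and no efficient algorithm is claimed.

Section \ref{sec:prelim} collects the tools and states the problem. Section \ref{sec:main} proves the four theorems. Section \ref{sec:examples} gives two examples, and Section \ref{sec:concl} concludes.

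\section{Preliminaries \& Problem Statement}\label{sec:prelim}
We write $(s)_+=\max\{s,0\}$. The symbol $|\cdot|$ denotes fixed but arbitrary norms on the state and input spaces.

\subsection{Minors and Auerbach Bases}
\begin{lemma}\label{lem:det}
Let $H\in\R^{k\times k}$ be invertible, with all minors of order $k-1$ at most $\Delta$ in modulus ($\Delta=1$ if $k=1$). If the entries of $E$ are at most $\beta$ in modulus, then
\[
|\det(H+E)|\ge|\det H|-k^2\beta\Delta .
\]
\end{lemma}
\begin{proof}
The Frobenius norms of $H^{-1}$ and $E$ are at most $k\Delta/|\det H|$ and $k\beta$. Their product bounds the nuclear norm of $H^{-1}E$, and hence the sum $\sum_i|\lambda_i|$ over its eigenvalues. Now use $\prod_i|1+\lambda_i|\ge1-\sum_i|\lambda_i|$.
\end{proof}

We also use Auerbach's lemma \cite[Prop.~1.c.3]{lt}: every $n$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

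\subsection{Control Barrier Function}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=F(t,x,u):=f(t,x)+g(t,x)u
\end{equation}
with $x\in\R^n$ and $u\in U\subset\R^m$. The maps $f,g$ and their derivatives in $x$ are continuous. The safe set is $\C=\{x:h(x)\ge0\}$, where $h$ is Lipschitz and is scaled to have Lipschitz constant at most one.

For $r>0$, let $U_r$ be the set of $u$ such that $u+v\in U$ whenever $|v|\le r$. If $h$ is differentiable, a state-feedback design with margin $r$ is
\begin{align}
\min_{u\in U_r}\ &\|u-u_d(t,z)\|_2^2\tag{CBF-QP}\label{eq:qp}\\
\text{s.t.}\ &L_fh+L_gh\,u\ge\eta-\gamma\,(h(z)-r)_+,\nonumber
\end{align}
where $u_d$ is a desired input, $\eta\ge0$ and $\gamma>0$. By comparison, a closed-loop solution $z$ on $[\tau,\infty)$ satisfies
\begin{equation}\label{eq:restore}
h(z(t))\ge\min\{r,\ h(z(\tau))+\eta(t-\tau)\},\quad t\ge\tau .
\end{equation}
Only \eqref{eq:restore} is used below, so $h$ may be nonsmooth and the feedback may be discontinuous.

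\subsection{Estimation Error Quantified Observer}
Following \cite{wangxu}, an EEQ observer supplies a signal $\hat x$ with
\begin{equation}\label{eq:eeq}
|\hat x(t)-x(t)|\le M(t),\quad t\ge0 .
\end{equation}
Throughout, $M$ is known, positive, continuous and nonincreasing. Nothing else is known about $\hat x$, and it may jump.

\subsection{Problem Statement}
A \emph{controller} is a rule that determines the input on $[0,t)$ from the measured signal on $[0,t)$, for every $t$. It may be nonlinear and have unlimited memory. Its closed loops are required to have unique solutions on each interval $[0,t)$, as long as the state stays finite. The controllers constructed here choose an open-loop input at each sampling instant, so they have this property.

\begin{problem}\label{prob}
Given \eqref{eq:plant}, $\C$, $M$ and $\hat x(0)$, find a controller that measures $\hat x$ and ensures $u(t)\in U$ and $h(x(t))\ge0$ for all $t\ge0$, for every initial state and every estimate satisfying \eqref{eq:eeq}.
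\end{problem}

\section{Main Results}\label{sec:main}
The nonlinear results use three assumptions. All three concern the plant with exactly known state.

\begin{assumption}[Safe state feedback]\label{as:cbf}
There are $r>0$ and $\eta\ge0$ with the following property. For every $\tau\ge0$ and $\zeta\in\C$, a solution $(z,\bar u)$ of \eqref{eq:plant} on $[\tau,\infty)$ is given such that $z(\tau)=\zeta$, the input $\bar u$ is measurable and locally bounded with values in $U_r$, and \eqref{eq:restore} holds.
\end{assumption}

We call these solutions \emph{nominal}. Along each of them, put $A(t)=\partial_xF(t,z(t),\bar u(t))$ and $B(t)=g(t,z(t))$.

\begin{assumption}[Recoverability]\label{as:rec}
There is $K\ge1$ such that, for every nominal solution, every $s\ge\tau$ and every $\xi(s)\in\R^n$, some input $v$ gives a solution of $\dot\xi=A(t)\xi+B(t)v$ with $\max\{|\xi(t)|,|v(t)|\}\le K|\xi(s)|$ for all $t\ge s$.
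\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
There is $\kappa>0$ such that, along every nominal solution and for $|\xi|,|v|\le r$,
\begin{multline*}
|F(t,z+\xi,\bar u+v)-F(t,z,\bar u)-A\xi-Bv|\\
\le\kappa\max\{|\xi|,|v|\}^2 .
\end{multline*}
\end{assumption}

\begin{remark}
Assumption \ref{as:rec} requires neither feedback nor decay. A unicycle of bounded speed satisfies it along every trajectory: steer the heading perturbation to zero in unit time, after which the position perturbation is constant. This includes trajectories that stop at an obstacle, where the linearization is not stabilizable.
\end{remark}

We first compensate a measured residual in discrete time. This gives the result on linear output feedback, which is then applied along nominal solutions.

\subsection{Causal Compensation of a Residual}
Consider
\begin{equation}\label{eq:disc}
p_{t+1}=A_tp_t+B_tq_t+\Lambda_{t+1},\quad p_0=0,
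\end{equation}
on the times $0,\dots,N$. Here $p_t\in\R^n$, the input $q_t$ lies in a finite-dimensional space, and the residual $\Lambda_t$ becomes known at time $t$. Let $\|\cdot\|_t$ be any norms on the pairs $(p,q)$.

For $1\le j\le l\le N$, the \emph{window problem} $[j,l]$ starts from $p_j=\Lambda_j$, keeps $\Lambda_{j+1},\dots,\Lambda_l$, and replaces later residuals by zero. It minimizes $\max_{j\le t\le N}\|(p_t,q_t)\|_t$ over $q_j,\dots,q_N$, with the residuals known in advance. Let $\|\Lambda\|_H$ be the largest optimal value over all windows.

\begin{theorem}\label{thm:comp}
Let $c_n=2000n^4$. There are linear maps $(\Lambda_1,\dots,\Lambda_t)\mapsto q_t$ such that, for every sequence $\Lambda$,
\[
\max_{0\le t\le N}\|(p_t,q_t)\|_t\le c_n\|\Lambda\|_H .
\]
\end{theorem}

The proof assigns a price to disposing of a state. Expensive components are almost conserved by every affordable input. Their accumulated residual is therefore bounded, and they can be carried for a long time. Cheap components are disposed of often. At most $n$ price levels are needed at once.

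Maximal minors are a standard tool of low-rank approximation \cite{goreinov}. Merging over nested intervals recalls the logarithmic method of \cite{bentley}. Pricing a discrepancy by its least recovery cost also appears in \cite{xu26}.

\begin{proof}
\emph{Step 1: reduction to a weighted cost.}
For a linear causal controller, let $J_t$ be the supremum of $\|(p_t,q_t)\|_t$ over $\|\Lambda\|_H\le1$. It is finite, because the windows $[t,t]$ bound each $\Lambda_t$, and it is convex in the controller. We will show that, for any positive weights with $\sum_t\beta_t=1$, some such controller has
\begin{equation}\label{eq:weighted}
\textstyle\sum_t\beta_tJ_t\le1934n^4 .
\end{equation}
This suffices. Otherwise the convex set of vectors that dominate some $(J_0,\dots,J_N)$ misses $(-\infty,c_n)^{N+1}$. Separation gives nonnegative weights of sum one with $\sum_t\beta_tJ_t\ge c_n$ for every controller. Mixing them with a small multiple of the uniform weights contradicts \eqref{eq:weighted}.

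Fix the weights, and write $\beta[s,t)=\sum_{s\le i<t}\beta_i$.

\emph{Step 2: prices and frames.}
A \emph{motion from $t$} is a solution of \eqref{eq:disc} on $t,\dots,N$ with zero residual and any initial state. It is \emph{admissible} if $\|(p_i,q_i)\|_i\le1$ for all $i\ge t$. Let $S_t$ be the set of initial states of admissible motions, a compact neighborhood of zero. Define the price
\[
V_t(p)=\min\textstyle\sum_{i\ge t}\beta_i\|(p_i,q_i)\|_i ,
\]
where the minimum is over motions from $t$ that start at $p$. It is a norm, and $V_t\le1$ on $S_t$. Let $\V_t$ be its dual unit ball.

For $t<N$, every $\varphi\in\V_t$ has a \emph{successor} $\varphi'\in\V_{t+1}$ such that, for all $(p,q)$,
\begin{equation}\label{eq:succ}
|\varphi'(A_tp+B_tq)-\varphi(p)|\le\beta_t\|(p,q)\|_t .
\end{equation}
Indeed, on the subspace $p'=A_tp+B_tq$ of triples $(p,q,p')$, the functional $\varphi(p)$ is dominated by the norm $\beta_t\|(p,q)\|_t+V_{t+1}(p')$. Extend it by the Hahn--Banach theorem, and let $\varphi'$ be the part that acts on $p'$.

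A \emph{frame} of size $k$ at time $t$ consists of a matrix $\Pi_t$ with $k$ rows in $\V_t$ and a matrix $X_t$ with $k$ columns in $S_t$. Continue each row by successors and each column by an admissible motion. This gives frames at all later times. By \eqref{eq:succ}, each entry of $H_t=\Pi_tX_t$ changes by at most $\beta[s,t)$ between times $s$ and $t$.

Let $\Delta_k(t)$ be the largest value of $|\det H_t|$ over frames of size $k$, with $\Delta_0=1$. It is positive for $k\le n$. Set $\Delta_k(N+1)=0$ for $k\ge1$. Lemma \ref{lem:det} gives
\begin{equation}\label{eq:drift}
\Delta_k(t+1)\ge\Delta_k(t)-n^2\beta_t\Delta_{k-1}(t).
\end{equation}
This holds also for $t=N$, because the entries of $H_N$ are at most $\beta_N$ in modulus.

\emph{Step 3: a potential.}
For $\rho>0$ define
\begin{equation}\label{eq:psi}
\psi_t(\rho)=\max_{0\le k\le n}\log_2\frac{\Delta_k(t)}{\rho^k}\ \ge0 .
\end{equation}
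Call $\rho$ \emph{dyadic} if it is an integer power of two. We claim that
\begin{equation}\label{eq:potential}
\sum_{\rho\text{ dyadic}}\rho\sum_{t=0}^{N}\big(\psi_{t+1}(\rho)-\psi_t(\rho)\big)_+\le14n^3 .
\end{equation}
Since $\psi_0\ge0=\psi_{N+1}$, it is enough to bound the same sum for the decreases. Fix $t$ and put $\rho_0=2n^2\beta_t$.

For real $\rho\ge\rho_0$, choose a maximizing $k$ in \eqref{eq:psi}. If $k=0$ there is no decrease. Otherwise $\sigma_k:=\Delta_k(t)/\Delta_{k-1}(t)\ge\rho$. By \eqref{eq:drift} and the inequality $1-s/2\ge2^{-s}$ on $[0,1]$,
\[
\psi_t(\rho)-\psi_{t+1}(\rho)\le\rho_0/\sigma_k\le1 .
\]
The dyadic $\rho$ that choose a given $k$ sum to at most $2\sigma_k$. Hence the dyadic $\rho\ge\rho_0$ contribute at most $2n\rho_0$.

For $\rho<\rho_0$ we have $\psi_t(\rho)\le\psi_t(\rho_0)+n\log_2(\rho_0/\rho)$ and $\psi_{t+1}(\rho)\ge\psi_{t+1}(\rho_0)\ge\psi_t(\rho_0)-1$. These dyadic values contribute at most
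\[
\textstyle\sum_{\rho<\rho_0}\rho\,\big(1+n\log_2(\rho_0/\rho)\big)\le(2+3n)\rho_0 .
\]
The total is at most $7n\rho_0=14n^3\beta_t$. Summing over $t$ proves \eqref{eq:potential}.

\emph{Step 4: a tree of intervals.}
A \emph{node} has an integer interval $[a,b]$, a dyadic scale $\rho$, and a frame of size $k$. The frame attains $\psi_a(\rho)$ at time $a$ and is continued from there. For every $t\in[a,b]$ the node satisfies
\begin{equation}\label{eq:valid}
\begin{gathered}
\beta[a,t)\le\rho/(2n^2),\\
\psi_t(\rho)\le\psi_a(\rho)+1,\quad\psi_t(2\rho)\le\psi_a(2\rho)+1 .
\end{gathered}
\end{equation}
The root has interval $[0,N]$, size zero, and the dyadic scale in $[2n^2,4n^2)$. It satisfies \eqref{eq:valid}, since $\Delta_k\le k!\le n^k$ makes $\psi$ vanish at both scales.

Nodes of size $n$ are leaves. The interval of any other node is partitioned, from left to right, into the intervals of its children. For a child that starts at $a'$, let $\rho'$ be the largest dyadic number at most $\rho/2$ for which $\psi_{a'}(\rho')$ is attained at a size greater than $k$. It exists because $\Delta_n(a')>0$. The child takes this scale and a maximizing frame of such a size. It lasts as long as its own conditions \eqref{eq:valid} hold, but not beyond $b$. The next child starts one step later. The tree does not depend on $\Lambda$.

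Sizes increase along each branch, so every time belongs to at most $n$ non-root nodes. Scales decrease along each branch, so nodes of equal scale have disjoint intervals.

Let $R$ be the sum of the scales of all non-root nodes. We group the nodes by the reason they end.
\begin{itemize}
\item If the first condition in \eqref{eq:valid} fails at $b+1$, then $\rho<2n^2\beta[a,b+1)$. These nodes contribute at most $2n^3$.
\item By \eqref{eq:potential}, nodes for which the second or third condition fails contribute at most $14n^3$ and $7n^3$, respectively.
\item Every remaining node is a last child and has at most half the scale of its parent. These contribute at most $(R+4n^2)/2$.
\end{itemize}
Therefore
\begin{equation}\label{eq:R}
R\le46n^3+4n^2\le50n^3 .
\end{equation}

\emph{Step 5: estimates within a node.}
Let $D=|\det H_a|$. The choice of the frame gives $\Delta_{k-1}(a)\le D/\rho$ if $k\ge1$. By Lemma \ref{lem:det} and \eqref{eq:valid}, for $t\in[a,b]$ and every $j$,
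\begin{equation}\label{eq:nearmax}
|\det H_t|\ge D/2,\qquad\Delta_j(t)\le2D\rho^{j-k}.
\end{equation}
Thus the entries of $H_t^{-1}$ are at most $4/\rho$ in modulus. Put $G_t=X_tH_t^{-1}$ and $P_t=G_t\Pi_t$, both zero at the root. Cramer's rule, with a column replaced by $p\in S_t$ or a row replaced by $\varphi\in\V_t$, gives $\|H_t^{-1}\Pi_tp\|_\infty\le4$ and $\|\varphi G_t\|_\infty\le4$. In particular,
\begin{equation}\label{eq:G}
V_t(G_t\epsilon)\le4n\|\epsilon\|_\infty\quad\text{for }\epsilon\in\R^k .
\end{equation}

Let $\rho'$ be the scale of the child containing $t$, with $\rho'=0$ at a leaf. We claim that
\begin{equation}\label{eq:schur}
V_t(p-P_tp)\le\min\{4\rho,16\rho'\}\quad\text{for }p\in S_t .
\end{equation}
At a leaf, $P_t=I$. Elsewhere, $\varphi(p-P_tp)$ is the Schur complement obtained by adding the row $\varphi$ and the column $p$ to the frame. Hence the left side is at most $2\Delta_{k+1}(t)/D\le4\rho$. This proves the claim if $\rho'=\rho/2$.

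If $\rho'<\rho/2$, maximality of $\rho'$ shows that $\psi_{a'}(2\rho')$ is attained at some $j\le k$. By \eqref{eq:nearmax},
\[
2^{\psi_{a'}(2\rho')}\le2D\rho^{j-k}(2\rho')^{-j}\le2D(2\rho')^{-k}.
\]
The child's third condition in \eqref{eq:valid} now gives $\Delta_{k+1}(t)\le8\rho'D$, which proves \eqref{eq:schur}.

\emph{Step 6: the controller.}
Each node computes
\[
\alpha_t=H_t^{-1}\textstyle\sum_{a<i\le t}\Pi_i\Lambda_i ,\qquad\alpha_a=0 .
\]
Divide its steps into \emph{segments} $[s,t]$ with $s<t$. A segment is either the interval of a child or a single step that lies inside no child. At the times $s\le i<t$, the node \emph{carries} the combination of its column motions with coefficients $\alpha_s$. This motion has state $X_i\alpha_s$.

At time $t$ the node receives a vector $\nu$. If the segment is a child's interval, $\nu$ is that child's final value of $X_t\alpha_t$. Otherwise $\nu=\Lambda_t$. The node then \emph{releases}
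\begin{equation}\label{eq:release}
d=X_t\alpha_s+\nu-X_t\alpha_t .
\end{equation}
It keeps $X_t\alpha_t$ if $t<b$, and passes it to its parent if $t=b$. The root releases all that it receives. At each time, children are processed before parents.

A released vector is assigned a motion from $t$ as follows. Expand $d$ in an Auerbach basis of $V_t$, and combine fixed optimal motions of the basis vectors with the same coefficients.

The input $q_t$ is the sum of the inputs of all carried and released motions. It is linear and causal in $\Lambda$. Each $\Lambda_t$ is received directly by exactly one node, the deepest one containing $t-1$ and $t$. The operation \eqref{eq:release} preserves the sum of the states. By induction, $p_t$ is the sum of the states of all carried and released motions.

\emph{Step 7: the cost.}
Let $\|\Lambda\|_H\le1$. For $s<t$, let $\bar p_{s,t}$ be the state at time $t$ of an optimal solution of the window problem $[s+1,t]$. Then $\bar p_{s,t}\in S_t$ and $\bar p_{t-1,t}=\Lambda_t$. For a node containing $[s,t]$, summing \eqref{eq:succ} along that solution gives
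\begin{equation}\label{eq:moment}
\Big\|\textstyle\sum_{s<i\le t}\Pi_i\Lambda_i-\Pi_t\bar p_{s,t}\Big\|_\infty\le\beta[s,t).
\end{equation}
Taking $s=a$ and using Step 5 and \eqref{eq:valid}, we obtain for $a<t\le b$
\begin{equation}\label{eq:alpha}
\|\alpha_t\|_\infty\le6,\qquad V_t(X_t\alpha_t-\bar p_{a,t})\le6\rho .
\end{equation}
So the carried motions together have norm at most $6n^2$ at every time.

On a segment $[s,t]$ we have $\|(H_t-H_s)\alpha_s\|_\infty\le6n\beta[s,t)$. Together with \eqref{eq:moment}, this gives
\[
X_t(\alpha_t-\alpha_s)=P_t\bar p_{s,t}+G_t\epsilon,\quad\|\epsilon\|_\infty\le7n\beta[s,t).
\]
Consequently,
\[
d=(\nu-\bar p_{s,t})+(\bar p_{s,t}-P_t\bar p_{s,t})-G_t\epsilon .
\]
The first term has price at most $6\rho'$ on a child's interval, by \eqref{eq:alpha} for the child, and it vanishes on other segments. The second has price at most $16\rho'$ by \eqref{eq:schur}. The third has price at most $28n^2\beta[s,t)$ by \eqref{eq:G}, and it is absent at the root.

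The scale of a child occurs in at most two segments: its own interval and the step that enters it. By \eqref{eq:R},
\[
\textstyle\sum_{\text{releases}}\sup_\Lambda V_t(d)\le38R+28n^3\le1928n^3 .
\]
Each Auerbach coordinate of $d$ is at most $V_t(d)$ in modulus, and each basis motion has weighted cost one. A release therefore adds at most $n\sup_\Lambda V_t(d)$ to $\sum_i\beta_iJ_i$. The total is at most $1928n^4+6n^2$, which proves \eqref{eq:weighted}.
\end{proof}

\subsection{Output Feedback for Linear Time-Varying Systems}
On a finite interval $[0,T]$, consider
\begin{equation}\label{eq:ltv}
\dot x=A(t)x+B(t)u+w,\qquad y=C(t)x+e,
\end{equation}
with $x\in\R^n$ and bounded measurable $A$, $B$ and $u$. A \emph{scenario} is a triple $\omega=(x(0),w,e)$ with $w$ integrable. The set $\N$ of possible scenarios is nonempty, convex and symmetric about zero. We also require that setting $w$ to zero after any given time keeps a scenario in $\N$.

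Let $|\cdot|_t$ be norms on states and on inputs that depend continuously on $t$. The \emph{peak} of a trajectory is the essential supremum of $\max\{|x(t)|_t,|u(t)|_t\}$. A peak of at most one expresses symmetric convex state and input constraints. Let $\Gamma^*$ be the infimum, over controllers measuring $y$, of the worst peak over $\N$.

Call $\omega$ \emph{silent before $t$} if, with $u=0$, it produces $y=0$ on $[0,t)$. Define the open-loop quantity
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{t\in[0,T]}\ \sup_{\substack{\omega\in\N\\ \text{silent before }t}}\ \inf_{u=0\text{ on }[0,t)}\text{peak}.
\end{equation}
The input in \eqref{eq:Gamma} is chosen with full knowledge of $\omega$, including its future.

\begin{theorem}\label{thm:linear}
For system \eqref{eq:ltv} with $\N$ and the norms as above,
\[
\Gamma\le\Gamma^*\le(4c_n+2)\,\Gamma .
\]
\end{theorem}
\begin{proof}
The lower bound is the two-point argument of optimal recovery \cite{micchelli}. If $\omega$ is silent before $t$, then $\omega$ and $-\omega$ give the same output on $[0,t)$ under any common input. By uniqueness, a controller applies the same input to both on $[0,t)$. Half the difference of the two closed-loop trajectories is a trajectory for $\omega$ whose input vanishes on $[0,t)$. Its peak is at most the worst peak of the controller.

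For the upper bound, let $\Gamma<\infty$, $\delta>0$ and $\Gamma'=\Gamma+\delta$. Choose a grid $0=t_0<\dots<t_{N+1}=T$ with the following property:
\begin{itemize}
\item[$(*)$] Every $\omega\in\N$ that is silent before $t_k$ has an input that vanishes on $[0,t_{k+1})$ and gives peak at most $\Gamma'$.
\end{itemize}
Any fine enough grid will do. Indeed, take an input from \eqref{eq:Gamma} with peak at most $\Gamma+\delta/2$ and delete it on $[t_k,t_{k+1})$. These inputs are uniformly bounded, so the state changes by at most a constant times the mesh, uniformly in $\omega$ and $k$.

Let $\omega$ be the true scenario, and write $x^\omega$ for the response to a scenario with $u=0$. At time $t_k$, the controller chooses $\omega_k\in\N$ that reproduces $y$ on $[0,t_k)$ under the applied input and has $w=0$ after $t_k$. Truncating $\omega$ shows that such a scenario exists. Take $\omega_0=0$. For $l\ge k$, the scenarios $(\omega_l-\omega_k)/2$ and $(\omega-\omega_k)/2$ lie in $\N$ and are silent before $t_k$. By $(*)$, on $[0,t_{k+1}]$,
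\begin{equation}\label{eq:close}
|x^{\omega_l}-x^{\omega_k}|_t\le2\Gamma',\qquad|x^\omega-x^{\omega_k}|_t\le2\Gamma' .
\end{equation}

On $[t_k,t_{k+1})$, let $p$ be $x^{\omega_k}$ plus the forced response to the applied input. Then $\dot p=Ap+Bu$ between grid points, and at $t_k$ the signal $p$ jumps by
\[
\Lambda_k=x^{\omega_k}(t_k)-x^{\omega_{k-1}}(t_k).
\]
So $p_k=p(t_k)$ obeys an equation of the form \eqref{eq:disc}. Its input $q_k$ is the displacement caused by $u$ on $[t_k,t_{k+1}]$, which ranges over a subspace of $\R^n$. Let $\|(p,q)\|_k$ be the infimum of the peak on that interval over undisturbed trajectories with initial state $p$ and displacement $q$. It is a norm, since it bounds the state at both ends of the interval.

We claim that $\|\Lambda\|_H\le4\Gamma'$. Fix a window $[j,l]$. By $(*)$, some input $\tilde u$ that vanishes on $[0,t_j)$, with forced response $\tilde x$, gives the trajectory $x^{\omega_l}-x^{\omega_{j-1}}+\tilde x$ a peak of at most $2\Gamma'$. On $[t_k,t_{k+1})$, for $k\ge j$, define
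\[
\tilde p=x^{\omega_{\min\{k,l\}}}-x^{\omega_{j-1}}+\tilde x .
\]
This signal starts at $\Lambda_j$ and jumps by $\Lambda_{j+1},\dots,\Lambda_l$. Otherwise it solves the undisturbed equation with input $\tilde u$. By \eqref{eq:close} its peak is at most $4\Gamma'$, which proves the claim.

Now compute $q_k$ by Theorem \ref{thm:comp}, and realize it with peak at most $\|(p_k,q_k)\|_k+\delta$. The true state is $p+x^\omega-x^{\omega_k}$. By \eqref{eq:close}, the peak is at most $(4c_n+2)\Gamma'+\delta$. Let $\delta\to0$.
\end{proof}

\subsection{Safe Control Design for Nonlinear Systems}
The controller follows a nominal solution, corrects the deviation by Theorem \ref{thm:linear}, and occasionally restarts the nominal solution at the estimate. The constant in Theorem \ref{thm:linear} does not depend on the horizon. Hence estimation errors accumulate only through the quadratic linearization error.

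\begin{theorem}\label{thm:safe}
Suppose that Assumptions \ref{as:cbf}--\ref{as:curv} hold, that $M$ is positive, continuous and nonincreasing, and that $h(\hat x(0))\ge r$. Let $c=9Kc_n$. If
\begin{equation}\label{eq:cond}
7cM(0)+\int_0^\infty\big(16c^3\kappa M(t)^2-\eta\big)_+dt\le r,
\end{equation}
then Problem \ref{prob} has a solution. In particular, it has one if $\I(4c^{3/2}M)\le r$.
\end{theorem}
\begin{proof}
Put $\tau_0=0$ and $M_i=M(\tau_i)$. Let $\tau_{i+1}$ be the earlier of $\tau_i+1/(2\kappa c^2M_i)$ and the first time at which $M=M_i/2$. Since $M$ is positive and nonincreasing, $\tau_i\to\infty$. Write $\ell_i=\tau_{i+1}-\tau_i$.

Suppose that $\hat x(\tau_i)\in\C$, which is verified below. Let $(z_i,\bar u_i)$ be the nominal solution from $\hat x(\tau_i)$. On $[\tau_i,\tau_{i+1}]$, the deviations $\xi=x-z_i$ and $v=u-\bar u_i$ satisfy
\[
\dot\xi=A\xi+Bv+w,\qquad\hat x-z_i=\xi+e,
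\]
where $w$ is the linearization error and $e=\hat x-x$. Apply Theorem \ref{thm:linear} to this linear system with
\[
\N=\Big\{|\xi(\tau_i)|\le M_i,\ \textstyle\int|w|\le M_i,\ \sup|e|\le M_i\Big\}.
\]

We first show that $\Gamma\le2KM_i$. A scenario that is silent before $t$ has $|\xi|\le M_i$ on $[\tau_i,t]$. By Assumption \ref{as:rec}, the state $\xi(t)$ can be handled with peak at most $KM_i$. Split the remaining time into short intervals on which the transition matrices have norm at most $1+\delta$. The part of $w$ in one interval moves the state by at most $1+\delta$ times the integral of $|w|$ there. Apply Assumption \ref{as:rec} to this displacement at the end of the interval. Superposition gives peak at most $(2+\delta)KM_i$, and $\delta>0$ is arbitrary.

Since $2K(4c_n+2)<c$, some controller ensures
\begin{equation}\label{eq:track}
\max\{|\xi|,|v|\}\le cM_i
\end{equation}
for all scenarios in $\N$. Use it on the nonlinear plant, with $v=0$ if the data fit no scenario. As long as $\int_{\tau_i}^t|w|\le M_i$, the data up to $t$ are those of a scenario in $\N$. By causality, \eqref{eq:track} then holds up to $t$. Condition \eqref{eq:cond} gives $cM_i\le r$, so Assumption \ref{as:curv} yields
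\[
\textstyle\int_{\tau_i}^t|w|\le\kappa c^2M_i^2\ell_i\le M_i/2 .
\]
By continuity the integral never reaches $M_i$. Thus the solution exists and satisfies \eqref{eq:track} on the whole interval. Also $u\in U$, because $\bar u_i\in U_r$.

It remains to bound the deficits $D_i=r-h(\hat x(\tau_i))$. We have $D_0\le0$ and $|\hat x(\tau_{i+1})-z_i(\tau_{i+1})|\le2cM_i$. By \eqref{eq:restore},
\[
D_{i+1}\le(D_i-\eta\ell_i)_++2cM_i .
\]
Suppose the construction has reached $\tau_l$ with $l\ge1$. Let $j<l$ be the last index with $D_j\le\eta\ell_j$; the index zero has this property. Then
\[
D_l\le2cM(0)+\textstyle\sum_{j<i<l}(2cM_i-\eta\ell_i).
\]
Over the intervals on which $M$ halves, the values $M_i$ sum to at most $2M(0)$. On every other interval, $M\ge M_i/2$ and
\[
2cM_i=4\kappa c^3M_i^2\ell_i\le16\kappa c^3\int_{\tau_i}^{\tau_{i+1}}M^2dt .
\]
Therefore
\[
D_l\le6cM(0)+\int_0^\infty(16c^3\kappa M^2-\eta)_+dt\le r-cM(0).
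\]
So $h(\hat x(\tau_l))\ge cM(0)$, as is also true for $l=0$, and the construction continues. By \eqref{eq:restore}, $h(z_l(t))\ge cM(0)$ for $t\ge\tau_l$. By \eqref{eq:track}, $h(x(t))\ge0$ on $[\tau_l,\tau_{l+1}]$. The last assertion follows from $4c^{3/2}\ge7c$.
\end{proof}

\begin{remark}
When the nominal solutions come from \eqref{eq:qp}, the program is solved only at the known model states $z_i(t)\in\C$. Estimation therefore adds no feasibility requirement. At time $t$, the state and input are within $2cM(t)$ of the current nominal solution. The design does need that solution in advance on each interval, so $u_d$ must be a known function of $(t,z)$.
\end{remark}

\subsection{Necessity of the Test}
\begin{theorem}\label{thm:converse}
Let $r,\kappa>0$ and $\eta\ge0$. Let $M$ be positive, continuous and nonincreasing, with $\I(M/25)>r$. Then there are a polynomial plant with $n=2$ and $U=\R$, and a function $h$ with $h(0)=r$, such that Assumptions \ref{as:cbf}--\ref{as:curv} hold with $K=2$ and Problem \ref{prob} has no solution from $\hat x(0)=0$.
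\end{theorem}
\begin{proof}
Use the maximum norm. For $\lambda\ge4\kappa r+2\eta/r$, take
\begin{equation}\label{eq:planar}
\begin{gathered}
\dot x_1=\lambda(x_1+u),\qquad\dot x_2=\kappa x_1^2-2\eta,\\
h(x)=r-\tfrac12\big(|x_1|+(x_2)_+\big).
\end{gathered}
\end{equation}
On $\C$ we have $|x_1|\le2r$. The input $\bar u=-z_1-r\operatorname{sign}z_1$ brings $z_1$ to zero in finite time and holds it there. Until then, $\dot h\ge(\lambda r-4\kappa r^2)/2\ge\eta$. Afterwards, $\dot h=\eta$ whenever $h<r$. This verifies Assumption \ref{as:cbf}. In the linearization, $v=-2\xi_1$ makes $\xi_1$ decay at rate $\lambda$ and changes $\xi_2$ by at most $4\kappa r|\xi(s)|/\lambda$. So Assumption \ref{as:rec} holds with $K=2$. The linearization error is $(0,\kappa\xi_1^2)$, which gives Assumption \ref{as:curv}.

If $M(0)>2r$, the initial state may already be unsafe. Otherwise $\I(M/25)>r$ and monotonicity give a finite $T$ with $\int_0^T(\kappa M^2/625-\eta)dt>r/2$. Multiplying by five and taking $\lambda$ large enough, we get
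\begin{equation}\label{eq:large}
\int_0^T\Big(\frac{\kappa}{125}M(t+1/\lambda)^2-2\eta\Big)dt>2r .
\end{equation}

Suppose a safe controller exists. Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs, where $J>\lambda T$, and set
\[
x_1(0)=\tfrac14\textstyle\sum_j\sigma_jM(j/\lambda)e^{-j},\qquad x_2(0)=0 .
\]
Let $\hat x(t)$ be the state that the applied input would have produced if the terms with $j>\lambda t$ were deleted from $x_1(0)$. Then $\hat x(0)=0$. At a time $s\le t$, the first coordinates of these two trajectories differ by
\[
\delta_t(s)=\tfrac14\textstyle\sum_{j>\lambda t}\sigma_jM(j/\lambda)e^{\lambda s-j},
\]
and $|\delta_t(s)|\le\frac12M(t)e^{\lambda(s-t)}\le r$. While $|x_1|\le3r$, the second coordinates differ by at most $7\kappa rM(t)/(2\lambda)\le M(t)$. So \eqref{eq:eeq} holds until $|x_1|$ reaches $3r$. If that happened, we could report the exact state from then on and contradict safety. Hence \eqref{eq:eeq} holds throughout.

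The input before $t$, and therefore $\hat x_1(t)$, depends only on the signs with $j\le\lambda t$. Since $x_1(t)=\hat x_1(t)+\delta_t(t)$, for $t\le T$ we have
\[
\mathbb E\,x_1(t)^2\ge\mathbb E\,\delta_t(t)^2\ge\frac{M(t+1/\lambda)^2}{16e^2}.
\]
As $16e^2<125$, \eqref{eq:large} gives $\mathbb E\,x_2(T)>2r$. Some choice of signs thus has $h(x(T))<0$, a contradiction.
\end{proof}

\begin{remark}
Let $\eta=0$. If $\int_0^\infty M^2dt<\infty$, every plant satisfying the assumptions tolerates the bound $\varepsilon M$ for small $\varepsilon>0$. If the integral diverges, then for every $\varepsilon>0$ some such plant does not. For $M(t)=(1+t)^{-s}$ the threshold is $s>1/2$. The necessity is over the class of plants, and a particular plant may tolerate more.
\end{remark}

\section{Examples}\label{sec:examples}
The first example compares Theorem \ref{thm:safe} with pointwise robust CBF conditions. The second shows that the factor in Theorem \ref{thm:linear} must grow with the dimension, unlike the constant in Arveson's formula.

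\begin{example}
Take \eqref{eq:planar} with $\eta>0$ and a constant $M<2r$. The boundary states $(\pm M,2r-M)$ are both consistent with the estimate $(0,2r-M)$. Under any common input, their values of $\dot h$ sum to $2\eta-\lambda M-\kappa M^2$. Once $\lambda M>2\eta$, no input satisfies a CBF inequality for $h$ at both states. Feasibility of that inequality on every error ball thus forces $M\to0$ as $\lambda\to\infty$. Theorem \ref{thm:safe} gives safety from $\hat x(0)=0$ whenever
\[
M\le\min\Big\{\frac r{7c},\ \sqrt{\frac{\eta}{16c^3\kappa}}\Big\},\qquad c=18c_2,
\]
for every $\lambda\ge4\kappa r+2\eta/r$. This remains true under the input bound $|u|\le4r$, because the nominal inputs satisfy $|\bar u|\le3r$.
\end{example}

\begin{example}
Let $T=2n+1$, $x(0)=0$ and $y=x$, with a scalar input. For $i=1,\dots,n$, let $\dot x_i=u$ on $[2i-2,2i-1)$, let $\dot x_i=w_i$ with $|w_i|\le1$ on $[2i-1,2i)$, and let $\dot x_i=0$ otherwise. Measure the input by $|u|$ and the state by $\vartheta(t)\|x\|_1$, where $\vartheta=1/n$ on $[0,2n]$ and $\vartheta$ then rises linearly to one.

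If a scenario is silent before $t$, then $w_i=0$ whenever $2i\le t$. Every $w_i$ with $2i-2\ge t$ can be cancelled in advance by the input $-\int w_i$. All coordinates then stay in $[-1,1]$, and at most one is nonzero after time $2n$. Hence $\Gamma\le1$. Against a controller, choose $w_i=\pm1$ successively to agree in sign with $x_i(2i-1)$. Then $\|x(T)\|_1\ge n$, so $\Gamma^*\ge n$.
\end{example}

\section{Conclusions}\label{sec:concl}
For recoverable nonlinear plants with a safe state-feedback design and quadratic linearization error, the quantity \eqref{eq:test} determines which nonincreasing EEQ bounds guarantee safety across the class. The answer is exact up to a rescaling of $M$ that depends only on $n$ and $K$, and it needs no bound on the observer's residual. It follows from a horizon-independent comparison between output feedback and open-loop control of linear time-varying systems. The best factor in that comparison lies between $n$ and $O(n^4)$. Its exact order, and a controller that is efficient to compute, remain open.

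\end{document}
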